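# A Necessary and Sufficient Graphical Criterion for Mediation Formulas with Any Number of Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpitser and VanderWeele (2011) gave a graphical criterion for the covariate-adjusted mediation formula and stated that it is complete. We show that their criterion is not necessary once there are two mediators. We replace it by one that is necessary and sufficient for arbitrary sets of treatments, mediators, outcomes and covariates, in diagrams with hidden variables. Our main theorem covers more generally the mediation formulas for path-specific effects, with any number of blocks of intermediate variables and any pattern of treatment values. Its central condition is that a non-causal walk opened by one factor of the formula must be closed by a factor with the same treatment value. For natural effects we also construct valid sets in linear time, identify a version of the search that is NP-complete, and give a complete criterion when the diagram is known only up to Markov equivalence.

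KEYWORDS: causal diagrams, covariate adjustment, Markov equivalence, mediation formula, natural effects, path-specific effects

## 1. Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are usually estimated through the mediation formula. Longer formulas of the same form are used for path-specific effects with several or repeatedly measured mediators (Miles et al., 2017; Vansteelandt et al., 2019; Zhou, 2022). Whether such effects are identified at all is well understood (Avin et al., 2005; Shpitser, 2013). An analyst, however, needs to know whether the particular formula being estimated is correct.

For total effects this question is settled by the adjustment criterion (Shpitser et al., 2010; Perković et al., 2018; van der Zander et al., 2019). It has recently been settled for the front-door formula (Freni et al., 2026) and the napkin formula (Tikka, 2027). For the mediation formula the standard answer is Theorem 2 of Shpitser and VanderWeele (2011), reviewed by Steen and Vansteelandt (2018). It says that the formula is valid exactly when the covariates suffice to adjust both for the effect of the treatment on the mediators and for the joint effect of treatment and mediators on the outcome.

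We show that the "only if" part of that statement is false for sets of mediators, and we find the exact condition. When all mediators lie on causal paths, mediator-outcome confounding matters only for the mediators that the treatment can reach without passing through another mediator. We derive this from a criterion for the whole family of multi-block mediation formulas, with no assumption on the position or causal order of the variables. We know of only sufficient graphical conditions for that family in earlier work.

Section 2 fixes graphical terminology, and Section 3 defines the effects and formulas. Section 4 recalls the results on total effects that we use. Section 5 states our results and gives examples, and Section 6 discusses their scope. Technical background and proofs are in the appendices.

## 2. Preliminaries on Graphs

Let $G$ be a directed acyclic graph (DAG), some of whose vertices may be unobserved. Every vertex counts as its own ancestor and descendant. A *walk* is a sequence of vertices in which consecutive vertices are adjacent, and a *path* is a walk without repetitions. A walk is *directed* if all its edges point forward. An inner position of a walk is a *collider* if both neighboring edges point into it, and a *non-collider* otherwise.

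A walk is *open* given $Z$ if all its colliders and none of its non-colliders are in $Z$. A path is *d-connecting* given $Z$ if all its colliders have a descendant in $Z$ and none of its non-colliders is in $Z$. Otherwise $Z$ *blocks* the path. For disjoint sets, $Z$ d-separates $X$ from $Y$ if and only if no walk between them is open given $Z$ (see van der Zander et al., 2019). A *back-door* path or walk from a vertex $X$ is one whose first edge points into $X$.

A *model* for $G$ is a non-parametric structural equation model. Each variable is a function of its parents and its own error, and the errors are independent. A function may ignore some of its arguments. Each variable takes finitely many values, at least two, and the joint distribution $P$ is positive.

## 3. Direct, Indirect, and Path-Specific Effects

Let $A$, $Y$, $M$ and $C$ be disjoint sets of observed vertices: the treatments, outcomes, mediators and covariates. The sets $A$ and $Y$ are nonempty. A path from $A$ is *proper* if only its first vertex is in $A$. A *proper causal path* is a proper directed path from $A$ to $Y$. It is *indirect* if it meets $M$ and *direct* otherwise.

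Write $Y_{a,M_{a^*}}$ for the outcome when $A$ is set to $a$ and $M$ is set to the value it would take under $a^*$. The mediation formula is

$$P(Y_{a,M_{a^*}}=y)=\sum_{c,m}P(y\mid a,m,c)\,P(m\mid a^*,c)\,P(c). \tag{1}$$

Denote its left side by $\Gamma(y;a,a^*)$ and its right side by $\Phi(y;a,a^*)$. The natural direct effect is $\Gamma(y;a,a^*)-\Gamma(y;a^*,a^*)$, and the natural indirect effect is $\Gamma(y;a,a)-\Gamma(y;a,a^*)$. The adjustment formulas for these effects are the same contrasts of $\Phi$.

**Definition 1 (Path-specific outcome; cf. Avin et al., 2005)** Let $a_1,\dots,a_r$ be values of $A$, and let $\lambda$ give each proper causal path a label in $\{1,\dots,r\}$. Substitute the structural equations recursively into those of $Y$, stopping at treatments. Where a treatment is reached along the proper causal path $\pi$, give it its value in $a_{\lambda(\pi)}$. The result is $Y^\lambda$.

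Now take disjoint blocks $C,M_1,\dots,M_K$ of observed vertices outside $A\cup Y$. Put $Z_0=C$ and $Z_k=Z_{k-1}\cup M_k$. Choose labels $\ell(1),\dots,\ell(K+1)$ in $\{1,\dots,r\}$, with repetitions allowed. The general mediation formula is

$$P(Y^\lambda=y)=\sum_{z_K}P(y\mid a_{\ell(K+1)},z_K)\prod_{k=1}^{K}P(m_k\mid a_{\ell(k)},z_{k-1})\;P(c). \tag{2}$$

Formula (1) is the case $K=1$, $M_1=M$, $\ell(k)=k$, $(a_1,a_2)=(a^*,a)$, with $\lambda=1$ on indirect paths and $\lambda=2$ on direct paths.

**Definition 2 (Validity)** A formula is *valid* in $G$ if it holds in every model for $G$, for all values of the outcomes and treatments.

## 4. The Adjustment Criterion for Total Effects

For a set $Z$ disjoint from $A\cup Y$, consider the proper causal paths that avoid $Z$. Let $F(Z)$ be the set of descendants of their non-initial vertices, and let $G_Z$ be $G$ with their first edges removed.

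**Definition 3 (Adjustment criterion)** The set $C$ satisfies the adjustment criterion for $(A,Y)$ if $C\cap F(\emptyset)=\emptyset$ and $C$ blocks every proper path from $A$ to $Y$ that is not directed.

Given the first requirement, the second is equivalent to d-separation of $A$ and $Y$ by $C$ in $G_\emptyset$ (van der Zander et al., 2019). The condition of Shpitser and VanderWeele (2011) is that $C$ satisfy the adjustment criterion both for $(A,M)$ and for $(A\cup M,Y)$. We call it the *double adjustment condition*.

Often one knows only a graph $\mathcal G$ that represents a class of DAGs. This may be a completed partially directed acyclic graph (CPDAG), a maximal ancestral graph (MAG) or a partial ancestral graph (PAG). The last two allow hidden variables. We exclude selection variables and recall the terminology in Appendix A. Two results are known for all three kinds of graph.

**Theorem A** (Perković et al., 2018). The set $C$ satisfies the adjustment criterion for $(A,Y)$ in every DAG represented by $\mathcal G$ if and only if the following hold in $\mathcal G$.

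- **G1:** Every proper possibly directed path from $A$ to $Y$ starts with a visible edge out of $A$.
- **G2:** $C$ contains no possible descendant of a non-initial vertex of such a path.
- **G3:** $C$ blocks every proper definite status path from $A$ to $Y$ that is not possibly directed.

**Theorem B** (Zhang, 2008a; Maathuis and Colombo, 2015, Theorem 7.2). Let $X\in Z$ and $Z\cap Y=\emptyset$, with $Z$ observed. The set $Z\setminus\{X\}$ blocks all back-door paths from $X$ to $Y$ in every DAG represented by $\mathcal G$ if and only if, in $\mathcal G$, it blocks every definite status path from $X$ to $Y$ that does not start with a visible edge out of $X$.

## 5. The Matching Criterion for Mediation Formulas

Formula (2) conditions on the growing sets $A\cup Z_0,\dots,A\cup Z_K$. As they grow, a walk can open once and close once.

**Definition 4 (Opening and closing stage)** For a walk $\omega$, let $\mathrm{op}(\omega)$ be the least $k$ such that $A\cup Z_k$ contains all its colliders. Let $\mathrm{cl}(\omega)$ be the least $k$ such that $A\cup Z_k$ contains one of its non-colliders. Either number is $K+1$ if there is no such $k\le K$. The walk is *live* if $\mathrm{op}(\omega)<\mathrm{cl}(\omega)$.

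Thus $\omega$ is open given $A\cup Z_k$, or *open at stage $k$*, exactly when $\mathrm{op}(\omega)\le k<\mathrm{cl}(\omega)$. Put $\ell(0)=0$, which is not the label of any treatment value.

**Definition 5 (Matching criterion)** The matching criterion consists of two conditions.

- **W1:** Every proper causal path $\pi$ satisfies $\ell(\mathrm{cl}(\pi))=\lambda(\pi)$.
- **W2:** Every live walk $\omega$ from $A$ to $Y$ that is not directed satisfies $\ell(\mathrm{cl}(\omega))=\ell(\mathrm{op}(\omega))$.

Our main result is that this criterion is sound and complete.

**Theorem 1.** Formula (2) is valid in $G$ if and only if the matching criterion holds.

Condition W1 determines the only path-specific outcome that a given formula can identify. Condition W2 can be checked by one linear-time graph search for each pair of stages $i<j$ with $\ell(i)\ne\ell(j)$. The search allows colliders in $A\cup Z_i$ and non-colliders outside $A\cup Z_{j-1}$. It records whether it has used a backward edge, a collider in $M_i$ (if $i\ge1$), and a non-collider in $M_j$ (if $j\le K$).

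For natural effects the criterion takes several simple forms. Call a set $Z$ disjoint from $A\cup Y$ *clean* if every walk from $A$ to $Y$ that is open given $A\cup Z$ is directed. Call $X\in M$ a *first mediator* if some directed path from $A$ to $X$ has no inner vertex in $A\cup M$. Write $Y_{a,M}$ for $Y_{a,m}$ evaluated at the observed value of $M$.

**Theorem 2.** The following are equivalent.

1. Formula (1) is valid in $G$.
2. No proper causal path meets $C$, and both $C$ and $C\cup M$ are clean.
3. $C$ satisfies the adjustment criterion for $(A,Y)$, $M\cap F(M)=\emptyset$, and $C\cup M$ d-separates $A$ from $Y$ in $G_M$.
4. In every model and for all $a,a^*$, we have $Y_{a,M_{a^*}}\perp\!\!\!\perp A\mid C$ and $Y_{a,M}\perp\!\!\!\perp A\mid M,C$.

If every mediator lies on a proper causal path, they are also equivalent to:

5. $C$ satisfies the adjustment criterion for $(A,Y)$, and for each first mediator $X$ the set $(A\cup M\cup C)\setminus\{X\}$ blocks all back-door paths from $X$ to $Y$.

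Statement 3 can be checked in linear time. Statement 5 yields a class of cases in which the earlier criterion is correct.

**Corollary 1.** Suppose every mediator lies on a proper causal path and is a first mediator, as holds for a single mediator on such a path. Then (1) is valid if and only if the double adjustment condition holds.

*Example 1.* Let $U$ be unobserved, $C=\emptyset$ and $M=\{X_1,X_2,X_3\}$ in the graph

$$A\to X_1\to X_2\to X_3\to Y,\qquad A\to X_3,\qquad A\to Y,\qquad X_2\leftarrow U\to Y.$$

This $M$ is a standard mediating set in the sense of Shpitser and VanderWeele (2011), and the path $X_2\leftarrow U\to Y$ violates the double adjustment condition. But the first mediators are $X_1$ and $X_3$, so statement 5 holds and (1) is valid. This can be confirmed by hand:

$$P(y\mid a,m)=\sum_uP(y\mid a,x_3,u)P(u\mid x_1,x_2),$$

$$P(u\mid x_1,x_2)P(m\mid a^*)=P(u)P(x_1\mid a^*)P(x_2\mid x_1,u)P(x_3\mid a^*,x_2)=P(U=u,M_{a^*}=m).$$

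Hence $\Phi=\Gamma$, contrary to their Theorem 2.

No other choice of sets brings this effect within the double adjustment condition. By W1, a formula for it must have no covariates and must use $X_3$ as a mediator. Then either $X_2\leftarrow U\to Y$ or $X_3\leftarrow X_2\leftarrow U\to Y$ violates the condition.

A counterexample with two mediators results from deleting $X_3$ and adding $X_2\to Y$. The gap in the published proof is in its last case. There a directed path is chosen from $A$ to a confounded mediator, and the formula is computed as if that path contained no other mediator.

*Example 2.* Take the graph with edges $A\to L\to X\to Y$, $A\to X$, $A\to Y$, $L\to Y$ and $L\leftarrow U\to Y$. Let $C=\emptyset$, $M_1=\{L\}$ and $M_2=\{X\}$. Every live walk that is not directed, such as $A\to L\leftarrow U\to Y$, opens at stage 1 and closes at stage 3. With $\lambda$ given by W1, formula (2) is therefore valid exactly when $\ell(1)=\ell(3)$. The valid case is the formula of Miles et al. (2017).

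One might hope that errors cancel in the contrasts, so that one of the two natural effects requires less. This does not happen when paths of the corresponding kind exist.

**Theorem 3.** If there is a direct path, the adjustment formula for the natural direct effect is valid if and only if (1) is valid. If there is an indirect path, the same holds for the natural indirect effect.

The theorem also applies to contrasts of means, since the values of the outcome can be recoded as arbitrary distinct numbers.

We next ask how to find valid sets. Let $N$ be the set of ancestors of $A\cup Y$, and let $R$ consist of the observed vertices of $N\setminus(A\cup Y)$.

**Theorem 4.**

(a) Suppose $M\subseteq N$. If (1) is valid for some observed $C$, it is valid for $C=R\setminus(M\cup F(\emptyset))$.

(b) Let $M$ be arbitrary. Suppose that for some disjoint observed sets $S$ and $C$ outside $A\cup Y$, the formula
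$$P(Y_{a,M_{a^*}}=y)=\sum_{c,s}P(y\mid a,s,c)P(s\mid a^*,c)P(c)$$
is valid. Then it is valid for $C=R\setminus F(\emptyset)$ and $S=(R\cap F(\emptyset))\setminus F(M)$.

(c) The existence questions in (a) and (b) are decidable in linear time. Without the hypothesis $M\subseteq N$, deciding whether some observed $C$ makes (1) valid is NP-complete, even for one treatment and one outcome.

For instance, take the two-mediator version of Example 1 with $M=\{X_2\}$. No covariate set makes (1) valid, but (b) identifies the natural effects through $X_2$ by taking $S=\{X_1,X_2\}$.

Our last result does not require the diagram to be known.

**Theorem 5.** Let $\mathcal G$ be a CPDAG, MAG or PAG in which every mediator lies on a proper possibly directed path from $A$ to $Y$. Formula (1) is valid in every DAG represented by $\mathcal G$ if and only if G1–G3 hold together with the following condition.

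- **G4:** For each first mediator $X$ of $\mathcal G$, the set $(A\cup M\cup C)\setminus\{X\}$ blocks every definite status path from $X$ to $Y$ that does not start with a visible edge out of $X$.

Here first mediators are defined using the directed paths of $\mathcal G$.

## 6. Discussion

The matching criterion decides the validity of every formula of the form (2). It shows that unmeasured mediator-outcome confounding need not invalidate the mediation formula, and it says exactly when it does.

Several ingredients have precedents.

- Wu and Robeva (2026) weakened the front-door criterion, and Freni et al. (2026) illustrate their conditions with a confounded later mediator, much as in Example 1.
- The separation in statement 3 of Theorem 2 resembles the single-door criterion for linear models (Pearl, 2009) and the dismissible component conditions of Stensrud et al. (2021).
- The second independence in statement 4 is close to a sufficient condition of Lok and Bosch (2021).
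- Henckel et al. (2024) state the adjustment criterion in terms of walks.
- Our soundness proof splits the treatment into components, as in expanded graphs and edge interventions (Robins and Richardson, 2010; Shpitser and Tchetgen Tchetgen, 2016).
- Our completeness proof gives each visit of a walk its own coordinate, a device also used by Tikka (2027).
- The sets in Theorem 4 extend the ancestral construction of van der Zander et al. (2019).

The results concern formulas (1) and (2). When these fail, an effect may still be identified by another functional (Shpitser, 2013; Pearl, 2014). For identification of counterfactuals from a PAG by general functionals, see the preprint *Counterfactual Identification under Markov Equivalence* (2026). Theorems 3–5 are proved only for natural effects, and Theorem 5 leaves open the case of mediators that lie on no proper possibly directed path to the outcome.

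## Appendix A (Technical Preliminaries)

We use the moralization criterion: $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the ancestors of $X\cup Y\cup Z$ (Lauritzen et al., 1990).

A path between observed vertices of a DAG is *inducing* if each observed inner vertex is a collider and each collider is an ancestor of an endpoint. All its vertices are then ancestors of the endpoints. Such a path exists if and only if the endpoints are d-connected given their other observed ancestors. The MAG of the DAG joins these pairs, with $T\to W$ if $T$ is an ancestor of $W$, and with a bidirected edge if neither is an ancestor of the other. Replacing each bidirected edge of a MAG by a hidden common parent gives its *canonical DAG*, whose MAG is the original one. These facts are from Richardson and Spirtes (2002).

The *members* of a CPDAG are the DAGs of one Markov equivalence class, and those of a PAG are the MAGs of one class. A MAG is its own only member. Members share their adjacencies and unshielded colliders. The graph $\mathcal G$ displays exactly the edge marks common to all members and has circles elsewhere. A CPDAG represents its members. A MAG or PAG represents every DAG whose MAG is a member.

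A path is *possibly directed* if no edge has an arrowhead at its earlier end, and possible descendants are defined accordingly. A path is *unshielded* if no two vertices two steps apart on it are adjacent. Every possibly directed path has a subsequence that is an unshielded possibly directed path with the same endpoints (Zhang, 2008b, Lemma B.1; Perković et al., 2018).

A path has *definite status* if each inner vertex is a collider, has a tail on the path, or has two circles on the path and non-adjacent neighbors. Blocking of such paths is defined as in Section 2. All directed edges of a CPDAG are *visible*. In a MAG or PAG, $T\to W$ is visible if some vertex not adjacent to $W$ has a path into $T$ whose inner vertices, if any, are all colliders and parents of $W$.

## Appendix B (Proofs)

We begin with two lemmas on clean sets.

**Lemma 1.** A set $Z$ is clean if and only if $Z\cap F(Z)=\emptyset$ and $Z$ d-separates $A$ from $Y$ in $G_Z$. In that case also $A\cap F(Z)=\emptyset$. Consequently, $C$ satisfies the adjustment criterion for $(A,Y)$ if and only if it is clean and meets no proper causal path.

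*Proof.* Let $Z$ be clean. Suppose a non-initial vertex $W$ of a proper causal path $\pi$ avoiding $Z$ has a directed path to $A\cup Z$. Stop that path at its first vertex $X$ in $A\cup Z$. If $X\in A$, walk back from $X$ to $W$ and finish along $\pi$. If $X\in Z$, insert into $\pi$ the trip from $W$ to $X$ and back. Either walk is open given $A\cup Z$ and not directed, a contradiction. So $(A\cup Z)\cap F(Z)=\emptyset$.

Next suppose a walk from $A$ to $Y$ is open given $Z$ in $G_Z$. Its part from the last visit to $A$ is open given $A\cup Z$, and is therefore a proper causal path avoiding $Z$. But the first edge of such a path is absent from $G_Z$.

Conversely, take a non-directed walk from $A$ to $Y$ that is open given $A\cup Z$, and keep its part from the last visit to $A$. This part is still not directed, since an inner visit to $A$ is a collider. If its first edge belongs to $G_Z$, it is a walk of $G_Z$ open given $Z$. Otherwise its first collider lies in $Z\cap F(Z)$.

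For the last assertion, both sides imply that $C$ meets no proper causal path, and then $F(C)=F(\emptyset)$ and $G_C=G_\emptyset$. ∎

**Lemma 2.** Let $Z$ be clean, and let $E$ be the set of second vertices of the proper causal paths that avoid $Z$. In the equation of each $v\in E$, replace $A$ by a constant $s_v$, keeping all errors. Then $A$ and $Z$ keep their values, and the new outcome $Y'$ satisfies $Y'\perp\!\!\!\perp A\mid Z$.

*Proof.* Only descendants of $E$ can change. They lie in $F(Z)$, which is disjoint from $A\cup Z$ by Lemma 1. The new equations use only edges of $G_Z$, where $Z$ d-separates $A$ from $Y$. ∎

To prove necessity in Theorem 1, we attach a model to any walk $\omega=(V_0,\dots,V_n)$ from $A$ to $Y$. Take variables $\xi_0,\dots,\xi_n$ with values $\pm1$. Make $\xi_q$ a parent of $\xi_p$ when $|p-q|=1$ and $V_q\to V_p$, and set

$$P(\xi_p=x\mid\text{parents})=\tfrac12\Big(1+\tfrac x4\sum_{\xi_q\text{ a parent of }\xi_p}\xi_q\Big).$$

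Let each vertex on $\omega$ be the vector of the $\xi_p$ at its positions, and let all other vertices be independent fair coins. With an independent error for each coordinate, this is a model for $G$. We call it the *walk model*.

Choose values $a_1,\dots,a_r$ that agree in all coordinates except possibly $\xi_0$, where $a_h$ has the value $t_h\in\{-1,1\}$. Put $t_0=0$.

**Lemma 3.** In the walk model, the mean of $\xi_n$ under the right side of (2) equals $\kappa$ if $\omega$ is not live, and equals

$$\kappa+\theta\,\big(t_{\ell(\mathrm{cl}(\omega))}-t_{\ell(\mathrm{op}(\omega))}\big)$$

if it is live. Here $\kappa$ does not depend on $t_1,\dots,t_r$, and $\theta$ is nonzero with a sign that does not depend on them. For a directed walk, $\theta=4^{-n}$.

*Proof.* With the other coordinates of $A$ fixed at their chosen values, write $\mathrm E[\xi_n\mid A,Z_k]=b_k(Z_k)+\xi_0\,d_k(Z_k)$. Let $\langle\cdot\rangle$ denote averaging with the weights $P(c)\prod_kP(m_k\mid a_{\ell(k)},z_{k-1})$. By iterated expectation,

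$$\langle b_k+t_{\ell(k)}d_k\rangle=\langle b_{k-1}+t_{\ell(k)}d_{k-1}\rangle,\qquad 1\le k\le K.$$

The mean in question is therefore

$$\langle b_K+t_{\ell(K+1)}d_K\rangle=\kappa+\sum_{k=0}^K\big(t_{\ell(k+1)}-t_{\ell(k)}\big)\langle d_k\rangle,\qquad \kappa=\sum_cb_0(c)P(c).$$

If $\omega$ is not open at stage $k$, then $d_k=0$ by d-separation in the chain $\xi_0,\dots,\xi_n$. If it is open, the inner coordinates conditioned on are exactly the colliders. Hence $d_k$ is one and the same function $d$ of the collider values for all $k$ with $\mathrm{op}(\omega)\le k<\mathrm{cl}(\omega)$. The sum telescopes to the stated expression, with $\theta=\langle d\rangle$.

It remains to find the sign of $d$. Given the colliders, the joint probability of the remaining coordinates is proportional to a product with one factor for each consecutive pair $(u,v)$ of them. The factor is $1+uv/4$ if the pair is adjacent. It is $1+x(u+v)/4$ if a collider with value $x$ lies between them. As $2\times2$ matrices these have determinants $1$ and $-1/4$, for either $x$.

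The conditional table of $(\xi_0,\xi_n)$ is a positive multiple of the product of these matrices, and $d$ has the sign of its determinant. So $d$ is never zero, and its sign is fixed by the parity of the number of colliders. For a directed walk, $d=4^{-n}$. ∎

**Proof of Theorem 1 (necessity).** Suppose (2) is valid. In the walk model of a proper causal path $\pi$, the coordinate $\xi_n$ of $Y^\lambda$ has mean $4^{-n}t_{\lambda(\pi)}$. By Lemma 3 the formula gives a constant if $\mathrm{cl}(\pi)=0$, and $\kappa+4^{-n}t_{\ell(\mathrm{cl}(\pi))}$ otherwise. Equality for all $t_1,\dots,t_r$ gives W1.

Now let $\omega$ be live and not directed. In its walk model $\xi_n$ is not a descendant of $\xi_0$. Any other coordinate of $A$ is a collider and has no children. Thus the true mean of $\xi_n$ does not depend on the treatment values. If W2 failed for $\omega$, the expression in Lemma 3 would depend on them. ∎

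For sufficiency, assume the matching criterion. We may drop empty blocks and split each $M_k$ into single vertices that inherit its label. By the chain rule this leaves (2) unchanged. It also preserves the criterion: the labels at which a walk opens and closes are unchanged, and a walk that becomes live opens and closes within one old block. So assume that each $M_k$ is a single vertex.

Call the vertices of $A$ and their children *ports*. Form a DAG $H$ from $G$ by deleting all edges out of $A$ and giving each port $v$ a new parent $\sigma_v$. A *route from $v$* is a walk in $H$ that starts at $\sigma_v$ and visits no new vertex afterwards. Routes end in $Y$ unless stated otherwise. Definition 4 applies to them, and the *label* of a route $\omega$ is $\ell(\mathrm{cl}(\omega))$.

A route becomes a walk from $A$ to $Y$ in $G$ if we delete $\sigma_v$ when $v\in A$, and otherwise replace $\sigma_v$ by a parent of $v$ in $A$. This preserves both stages and whether the walk is directed. Hence W2 gives:

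$$\text{a live route }\omega\text{ that is not directed has }\mathrm{op}(\omega)\ge1\text{ and label }\ell(\mathrm{op}(\omega)). \tag{3}$$

**Lemma 4.** Two routes from the same port that are open at the same stage have the same label.

*Proof.* Let $\omega$ and $\omega'$ be routes from $v$ that are open at stage $k$. We use downward induction on $k$. If $k=K$, or if neither route is open at stage $k+1$, both have label $\ell(k+1)$. If both are open at stage $k+1$, the induction hypothesis applies.

So suppose that only $\omega'$ is open at stage $k+1$. Then $M_{k+1}$ lies on $\omega$ and not on $\omega'$, and $\omega$ has label $\ell(k+1)$. We must show that $\omega'$ has this label too.

For a vertex $X$ on $\omega$ but not on $\omega'$, define a route $\zeta_X$ as follows. Follow $\omega$ to its first visit to $X$, retrace these steps to the initial visit to $v$, and continue along $\omega'$. If $\omega'$ consists of the single edge $\sigma_v\to v$, the new route ends on its return. Otherwise the second edges of $\omega$ and $\omega'$ both point into $v$ if $v\in A\cup Z_k$, and both point out of $v$ if not. So the return to $v$ has the same collider status as the initial visit. Every other inner position except $X$ inherits its status from $\omega$ or $\omega'$.

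Put $\zeta=\zeta_{M_{k+1}}$. Apart from $M_{k+1}$, its colliders lie in $A\cup Z_k$ and its non-colliders lie outside $A\cup Z_{k+1}$.

If $M_{k+1}$ is a collider on $\zeta$, then $\zeta$ is open at stage $k+1$ and $\mathrm{op}(\zeta)=k+1$. By (3) its label is $\ell(k+1)$, and by induction this is the label of $\omega'$.

Otherwise $\zeta$ is open at stage $k$, is not directed, and closes at stage $k+1$. By (3), $i=\mathrm{op}(\zeta)$ satisfies $1\le i\le k$ and $\ell(i)=\ell(k+1)$. The vertex $M_i$ is a collider on $\zeta$, and there are two cases.

- If $M_i$ lies on $\omega'$, it is a collider there. All colliders of $\omega'$ are colliders of $\zeta$, so $\mathrm{op}(\omega')=i$. By (3), $\omega'$ has label $\ell(i)$.
- If not, $M_i$ occurs on $\omega$ as a collider before the first visit to $M_{k+1}$. Then $\zeta_{M_i}$ has opening stage $i$ and avoids $M_{k+1}$, so it is open at stage $k+1$. By (3) its label is $\ell(i)$, and by induction so is that of $\omega'$. ∎

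Call a port *active* at stage $k$ if some route from it is open at that stage. By Lemma 4 it then has a well-defined label at that stage.

A port active at both stages $k-1$ and $k$ has the same label at both. This is clear if some route from it is open at both. Otherwise one route closes at $k$ and another opens at $k$, and both labels equal $\ell(k)$ by (3).

Fix a model. Let $s$ assign a value $s_v$ of the whole vector $A$ to each port. In the factorization of $P$ along $G$, replace $A$ by $s_v$ in the factor of each port $v$. Normalize the product to a distribution $Q_s$ of the variables outside $A$. It has two properties.

- **Q1:** If $s_v=a$ for all $v$, then $Q_s=P(\cdot\mid A=a)$.
- **Q2:** For $B$ disjoint from $A\cup Z_k$, the distribution $Q_s(b\mid z_k)$ depends on $s$ only through the ports with a route to $B$ that is open at stage $k$.

Property Q1 is immediate. For Q2, define a Bayesian network on $H$ as follows. The $\sigma_v$ are independent and uniform over the values of $A$. Vertices outside $A$ keep their conditional distributions, with $\sigma_v$ in place of $A$. Each $v\in A$ becomes an indicator whose success probability is its original factor, with $\sigma_v$ in place of $A$.

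Then $Q_s$ is the conditional distribution given $\sigma=s$ and given that all indicators equal one. The $\sigma_v$ without an open route to $B$ are d-separated from $B$ by $A\cup Z_k$ and the remaining $\sigma_v$. This proves Q2.

Say that $s$ *fits* stage $k$ if $s_v=a_h$ whenever $v$ is active at stage $k$ with label $h$. By Q2, $q_k(y\mid z_k)=Q_s(y\mid z_k)$ is the same for all such $s$.

**Lemma 5.** We have $q_K(y\mid z_K)=P(y\mid a_{\ell(K+1)},z_K)$ and, for $1\le k\le K$,

$$\sum_{m_k}q_k(y\mid z_k)\,P(m_k\mid a_{\ell(k)},z_{k-1})=q_{k-1}(y\mid z_{k-1}).$$

*Proof.* All routes open at stage $K$ have label $\ell(K+1)$, so the first claim follows from Q1. For the second, choose $s$ that fits both stages $k-1$ and $k$.

Suppose $M_k$ and $Y$ are d-separated in $H$ by $A\cup Z_{k-1}$ and the $\sigma_v$. Then $Q_s(y\mid z_k)=Q_s(y\mid z_{k-1})$, and the identity follows.

Otherwise there is a walk $\eta$ in $H$ from $M_k$ to $Y$ that avoids the $\sigma_v$, is open at stage $k-1$, and visits $M_k$ only at its start. Let $v$ be any port with a route to $M_k$ that is open at stage $k-1$. Stop this route at its first visit to $M_k$ and append $\eta$.

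If $M_k$ is a non-collider, the resulting route is open at stage $k-1$ and closes at stage $k$. If $M_k$ is a collider, the route is open at stage $k$ and has opening stage $k$. In both cases its label is $\ell(k)$, so $s_v=a_{\ell(k)}$. By Q1 and Q2,

$$Q_s(m_k\mid z_{k-1})=P(m_k\mid a_{\ell(k)},z_{k-1}).$$

The identity is now the law of total probability for $Q_s$. ∎

**Proof of Theorem 1 (sufficiency).** By Lemma 5, the right side of (2) equals $\sum_cq_0(y\mid c)P(c)$.

Since $\ell(0)=0$, W1 shows that no proper causal path meets $C$, and W2 shows that $C$ is clean. So the ports active at stage 0 form the set $E$ of second vertices of proper causal paths. Let $s$ fit stage 0 and equal some fixed $a$ outside $E$. By W1 and Lemma 4, $s_v=a_{\lambda(\pi)}$ for every proper causal path $\pi$ with second vertex $v$.

Apply Lemma 2 with $Z=C$ and these constants. By Definition 1, the new outcome is $Y^\lambda$. By construction, $Q_s$ is the distribution of the modified model given $A=a$. Hence

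$$q_0(y\mid c)=P(Y^\lambda=y\mid A=a,C=c)=P(Y^\lambda=y\mid C=c). \tag{4}$$

Averaging over $c$ gives (2). ∎

For Theorem 2 we need a lemma on first mediators.

**Lemma 6.** Let $C$ satisfy the adjustment criterion for $(A,Y)$, and put $Z=A\cup M\cup C$.

(a) If $X\in M$ lies on a proper causal path, then $C$ satisfies the adjustment criterion for $(A,X)$.

(b) For $X\in M$, the set $Z\setminus\{X\}$ blocks all back-door paths from $X$ to $Y$ if and only if no back-door walk from $X$ to $Y$ is open given $Z$.

(c) Suppose $C$ satisfies the adjustment criterion for $(A,X)$ for every $X\in M$. Then $C\cup M$ is clean if and only if the condition in (b) holds for every first mediator.

*Proof.* We use the form of the adjustment criterion given in Lemma 1.

(a) Let $\tau$ be the part of the causal path from $X$ to $Y$. It avoids $A\cup C$. A proper directed path from $A$ to $X$, followed by $\tau$, is a proper causal path and so avoids $C$. A walk from $A$ to $X$ that is open given $A\cup C$ stays open when followed by $\tau$, and so is directed.

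(b) A d-connecting back-door path becomes an open back-door walk if we insert, at each collider outside $Z$, a round trip along a shortest directed path to $Z$. Conversely, take an open back-door walk from its last visit to $X$. This part is open given $Z\setminus\{X\}$ in the graph without the edges out of $X$. That graph therefore has a d-connecting path from $X$ to $Y$, which is a d-connecting back-door path of $G$.

(c) Suppose a first mediator $X$ has an open back-door walk. Prefix a directed path from $A$ to $X$ with no inner vertex in $A\cup M$. This path avoids $C$, so the result is open given $Z$ and not directed.

Conversely, take a non-directed walk from $A$ to $Y$ that is open given $Z$. It meets $M$, because $C$ is clean. Let $X$ be its first vertex in $M$. The part up to $X$ is open given $A\cup C$ and hence directed, so $X$ is a first mediator. As $X$ is a collider, the rest is an open back-door walk. ∎

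**Proof of Theorem 2.** For formula (1), W1 says that no proper causal path meets $C$. The labels $\ell(0),\ell(1),\ell(2)$ are distinct, so W2 says that all live walks from $A$ to $Y$ are directed. Thus statements 1 and 2 are equivalent by Theorem 1.

When $C$ meets no proper causal path, $F(C\cup M)=F(M)\subseteq F(\emptyset)$ and $G_{C\cup M}=G_M$. Lemma 1 then shows that statements 2 and 3 are equivalent. Under the added hypothesis, statements 2 and 5 are equivalent by Lemmas 1 and 6.

Assume statement 2. The first independence in statement 4 is (4). For the second, apply Lemma 2 with $Z=C\cup M$ and all $s_v=a$. The mediators keep their values. Every child of $A$ with a directed path to $Y$ avoiding $A\cup M$ belongs to $E$, so $Y'=Y_{a,M}$.

Finally assume statement 4. Consistency and the second independence give $P(y\mid a,m,c)=P(Y_{a,M}=y\mid a^*,m,c)$. Averaging over $P(m\mid a^*,c)$ gives $P(Y_{a,M_{a^*}}=y\mid a^*,c)$. By the first independence, averaging this over $P(c)$ gives (1). ∎

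**Proof of Corollary 1.** Suppose (1) is valid. Lemmas 1 and 6(a) give the adjustment criterion for $(A,M)$. Every proper directed path from $A\cup M$ to $Y$ is a final segment of a proper causal path, and so avoids $C$.

Suppose some non-directed walk from $A\cup M$ to $Y$ were open given $A\cup M\cup C$. Its part from the last visit $X$ to $A\cup M$ is still not directed. Since $C\cup M$ is clean, $X\in M$. By Lemma 6(c), this part starts with an edge out of $X$. Prefixing a proper directed path from $A$ to $X$ contradicts the cleanness of $C$. By Lemma 1, the adjustment criterion holds for $(A\cup M,Y)$.

Conversely, assume the double adjustment condition. Then $C\cup M$ is clean by Lemma 1. Split any proper causal path, or any walk from $A$ to $Y$ that is open given $A\cup C$, at its last visit to $M$, if there is one. Applying Lemma 1 to the pieces shows that the path avoids $C$ and that the walk is directed. So statement 2 of Theorem 2 holds. ∎

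**Proof of Theorem 3.** Validity of (1) implies validity of both contrasts. For the converse, put $e=\Phi-\Gamma$. The direct effect formula is valid exactly when $e(y;a,a^*)$ never depends on $a$. The indirect effect formula is valid exactly when it never depends on $a^*$.

In the first case let $\pi$ be a direct path and write $b=a$. In the second let $\pi$ be an indirect path and write $b=a^*$. Let $\pi$ have $n$ edges, and assume that $e$ never depends on $b$.

If $\pi$ met $C$, then in its walk model the formula would give $\xi_n$ a constant mean, while the true mean would depend on $b$. So $\pi$ avoids $C$.

Take any model, and let $g$ be a nonconstant $\pm1$-valued function of the first vertex of $\pi$. Using fresh errors, add to the later vertices of $\pi$ the coordinates $\xi_1,\dots,\xi_n$ of its walk model, started from $\xi_0=g$. Given $A$, the new coordinates are independent of the old ones.

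Consider the product of $\xi_n$ and the indicator that the old outcome equals $y$. Its true counterfactual mean is $4^{-n}g(b)\,\Gamma(y;a,a^*)$, and its mean under the formula is $4^{-n}g(b)\,\Phi(y;a,a^*)$. Thus neither $e$ nor $g(b)e$ depends on $b$. Since $g$ takes both signs, $e=0$. ∎

Theorem 4 rests on the following monotonicity property.

**Lemma 7.** Let $Z$ be clean, and let $Z\cap N\subseteq Z'\subseteq N\setminus(A\cup Y\cup F(Z))$. Then $Z'$ is clean and meets the same proper causal paths as $Z$.

*Proof.* Proper causal paths lie in $N$, and the non-initial vertices of those avoiding $Z$ lie in $F(Z)$. So $Z$ and $Z'$ meet the same such paths. Hence $F(Z')=F(Z)$ and $G_{Z'}=G_Z$.

The ancestors of $A\cup Y$ in $G_Z$ still form the set $N$, since only edges out of $A$ were deleted. By Lemma 1 and moralization, $Z\cap N$ separates $A$ from $Y$ in the moral graph of the subgraph of $G_Z$ on $N$. So does the larger set $Z'$. As $Z'\subseteq N$, this is d-separation in $G_{Z'}$, and Lemma 1 applies. ∎

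**Proof of Theorem 4.** (a) Let $C$ be valid, and let $C'$ be the proposed set. By Theorem 2, $C$ and $C\cup M$ are clean, with $F(C)=F(\emptyset)$ and $F(C\cup M)=F(M)$. By Lemma 1, the pairs $(C,C')$ and $(C\cup M,C'\cup M)$ satisfy the hypothesis of Lemma 7. So $C'$ satisfies statement 2 of Theorem 2.

(b) By Theorem 1, a pair $(S,C)$ is valid exactly when $C$ meets no proper causal path, $S$ meets the same proper causal paths as $M$, and $C$ and $C\cup S$ are clean. Apply Lemma 7 to the pairs $(C,\,R\setminus F(\emptyset))$ and $(C\cup S,\,R\setminus F(M))$. The set $R\setminus F(M)$ is the union of the two proposed sets, so these satisfy the same conditions.

(c) The proposed sets are computed and tested with a fixed number of graph searches. Statement 3 of Theorem 2 puts the unrestricted problem in NP.

For hardness, take an instance of 3-SAT. Start with the edges $A\to Y$, $U\to Y$, $A\to B$ and $U\to B'$. Add a vertex $T_i$ for each Boolean variable and a vertex $L_{jh}$ for the $h$th literal of clause $j$. The parents of $L_{jh}$ are the vertex $T_i$ of its variable, together with $B$ if the literal is positive and $B'$ if it is negative. For each clause add four childless vertices, with the edges

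$$A\to D_{j0}\leftarrow L_{j1}\to D_{j1}\leftarrow L_{j2}\to D_{j2}\leftarrow L_{j3}\to D_{j3}\leftarrow U.$$

Only $U$ is unobserved, and $M$ consists of $B$, $B'$ and all $T_i$ and $D_{jh}$. A covariate set is therefore a set of literal occurrences. The only proper causal path is $A\to Y$. So (1) is valid exactly when, with that edge deleted, both $C$ and $C\cup M$ d-separate $A$ from $Y$.

Given $C$, an open walk from $A$ to $Y$ avoids the $D_{jh}$, so each literal vertex on it is a collider in $C$. The walk must at some point pass from a positive to a negative literal through a vertex $T_i$. Conversely, any two complementary literals in $C$ give such a walk. The first separation thus says that $C$ contains no complementary literals.

Given $C\cup M$, the vertices $B$, $B'$ and $T_i$ block every path through them, since each has at most one parent. Only the displayed clause paths, continued by $U\to Y$, remain. The second separation thus says that $C$ contains a literal from every clause. A valid $C$ therefore exists exactly when the instance is satisfiable. ∎

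For Theorem 5 we need to add edges to a DAG without leaving its class.

**Lemma 8.** If $T\to W$ is an edge of the MAG of a DAG $D$, then adding $T\to W$ to $D$ does not change its MAG.

*Proof.* The vertex $T$ is already an ancestor of $W$. So ancestor relations are unchanged and old inducing paths persist. An inducing path that uses the new edge has $T$ as an endpoint. Let $T'$ be the other endpoint. We may assume $T'\neq W$, so that $W$ is a collider on the path.

Replace the new edge by an inducing path of $D$ from $T$ to $W$. All vertices of that path are ancestors of $W$, so its last edge points into $W$. We obtain a walk in $D$ among the ancestors of $\{T,T'\}$, on which every inner visit to an observed vertex is a collider. Skipping the colliders connects $T$ and $T'$ in the moral graph of these ancestors without using another observed vertex. So $T$ and $T'$ were already adjacent in the MAG. ∎

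**Proof of Theorem 5.** By Theorems 2 and A, validity in all represented DAGs implies G1–G3. We may therefore assume these conditions.

Inner vertices of an unshielded possibly directed path are non-colliders in every member. Such a path is thus directed in any member in which its first edge points forward.

*Step 1: for each $X\in M$, the set $C$ satisfies the adjustment criterion for $(A,X)$ in every represented DAG.*

Choose an unshielded possibly directed path $\tau$ from $X$ to $Y$ that avoids $A$. Let $p$ be a proper possibly directed path from $A$ to $X$. Appending $\tau$ and removing loops gives a proper possibly directed path to $Y$ with the same first edge. So this edge is visible, and $C$ contains no possible descendant of the second vertex of $p$. This proves G1 and G2 for $(A,X)$.

It also shows that every unshielded proper possibly directed path from $A$ to $X$ is directed in all members, and hence in $\mathcal G$. By hypothesis, such a path exists.

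The first edge of $\tau$ has no arrowhead at $X$, so it points forward in some member. In that member $X$ lies on a proper causal path. Let $D$ be that member in the CPDAG case, and its canonical DAG otherwise. By Theorem A and Lemma 6(a), $C$ satisfies the adjustment criterion for $(A,X)$ in $D$.

A path violating G3 for $(A,X)$ would give a proper, non-directed path from $A$ to $X$ in $D$ that is d-connecting given $C$. So G3 holds too, and Theorem A completes this step.

By Theorem 2 and Lemma 6(c), formula (1) is now valid in a represented DAG exactly when, for each first mediator $X$ of that DAG, the set $(A\cup M\cup C)\setminus\{X\}$ blocks all back-door paths from $X$ to $Y$.

*Step 2: G4 is sufficient.*

Let $X$ be a first mediator of a represented DAG. The observed vertices on a path witnessing this form a possibly directed path of $\mathcal G$ with no inner vertex in $A\cup M$. An unshielded possibly directed subsequence is directed in $\mathcal G$ by Step 1. So $X$ is a first mediator of $\mathcal G$, and G4 and Theorem B show that its back-door paths are blocked.

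*Step 3: G4 is necessary.*

Suppose G4 fails at $X$. By Theorem B, some represented DAG $D$ has a back-door path from $X$ to $Y$ that is d-connecting given $(A\cup M\cup C)\setminus\{X\}$. If $\mathcal G$ is a CPDAG, $D$ contains all directed edges of $\mathcal G$. Otherwise Lemma 8 lets us add them, and the path remains d-connecting. In the resulting represented DAG, $X$ is a first mediator, so (1) is not valid. ∎

## References

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. In *Proceedings of the 19th International Joint Conference on Artificial Intelligence*, 357–363.

*Counterfactual Identification under Markov Equivalence* (2026). Preprint, arXiv:2612.36892.

Freni, F., Henckel, L. and Weichwald, S. (2026). Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270.

Henckel, L., Würtzen, T. and Weichwald, S. (2024). Adjustment identification distance: a gadjid for causal structure learning. In *Proceedings of the 40th Conference on Uncertainty in Artificial Intelligence*.

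Lauritzen, S.L., Dawid, A.P., Larsen, B.N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, **20**, 491–505.

Lok, J.J. and Bosch, R.J. (2021). Causal organic indirect and direct effects: closer to Baron and Kenny, with a product method for binary mediators. arXiv:1903.04697.

Maathuis, M.H. and Colombo, D. (2015). A generalized back-door criterion. *Annals of Statistics*, **43**, 1060–1088.

Miles, C.H., Shpitser, I., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E.J. (2017). Quantifying an adherence path-specific effect of antiretroviral therapy in the Nigeria PEPFAR program. *Journal of the American Statistical Association*, **112**, 1443–1452.

Pearl, J. (2001). Direct and indirect effects. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 411–420.

Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.

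Pearl, J. (2014). Interpretation and identification of causal mediation. *Psychological Methods*, **19**, 459–481.

Perković, E., Textor, J., Kalisch, M. and Maathuis, M.H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*, **18**(220), 1–62.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, **30**, 962–1030.

Robins, J.M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, **3**, 143–155.

Robins, J.M. and Richardson, T.S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, **37**, 1011–1035.

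Shpitser, I. and Tchetgen Tchetgen, E.J. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, **44**, 2433–2466.

Shpitser, I. and VanderWeele, T.J. (2011). A complete graphical criterion for the adjustment formula in mediation analysis. *International Journal of Biostatistics*, **7**(1), Article 16.

Shpitser, I., VanderWeele, T.J. and Robins, J.M. (2010). On the validity of covariate adjustment for estimating causal effects. In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*, 527–536.

Steen, J. and Vansteelandt, S. (2018). Graphical models for mediation analysis. arXiv:1801.06069.

Stensrud, M.J., Hernán, M.A., Tchetgen Tchetgen, E.J., Robins, J.M., Didelez, V. and Young, J.G. (2021). A generalized theory of separable effects in competing event settings. *Lifetime Data Analysis*, **27**, 588–631.

Tikka, S. (2027). Necessary and sufficient graphical conditions for the napkin formula. arXiv:2612.42691.

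van der Zander, B., Liśkiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence*, **270**, 1–40.

Vansteelandt, S., Linder, M., Vandenberghe, S., Steen, J. and Madsen, J. (2019). Mediation analysis of time-to-event endpoints accounting for repeatedly measured mediators subject to time-varying confounding. *Statistics in Medicine*, **38**, 4828–4840.

Wu, C. and Robeva, E. (2026). Generalization of Pearl's front-door criterion. arXiv:2604.15288.

Zhang, J. (2008a). Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, **9**, 1437–1474.

Zhang, J. (2008b). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, **172**, 1873–1896.

Zhou, X. (2022). Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. *Journal of the Royal Statistical Society, Series B*, **84**, 794–821.
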